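# The ultimate precision of astrometry with finite pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Context.* The Cramér–Rao bound gives the astrometric precision available with a specified point spread function (PSF) and detector. The diffraction limit covers every PSF that an aperture can form, but ignores the pixels.

*Aims.* We seek the best precision allowed by a given diffraction limit and pixel size when both the PSF and the estimator can be chosen freely.

*Methods.* We prove a sharp inequality for the Fisher information of a convolution, valid for arbitrary pixel response and background level, and construct images that attain it.

*Results.* Let $s$ be the diffraction-limited error per photon, $\Delta$ the pixel size, and $F$ the flux in photons. At large flux, no PSF, preset dither pattern, or estimator has a worst-case mean square error below $(\sqrt3/\pi)\,s\Delta/F$. The constant is optimal as $\Delta/s\to\infty$, and a comb of spots reaches it in one exposure. On a linear array, no single-peaked PSF can go below $\Delta^2/(\pi^2F)$ in one exposure. Without background, we determine the large-flux optimum to within 6% at every pixel size. For a linear array we also determine it up to absolute constants at every flux and background, and show that maximum likelihood attains it.

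*Conclusions.* Undersampled astrometry is limited by the geometric mean of the pixel size and the diffraction scale. Blurring the image into one wider spot misses this limit by an unbounded factor.

**Keywords.** Astrometry, information limits, Cramér–Rao bound, undersampling, maximum likelihood.

## 1. Introduction

Two lengths govern how well a camera can locate a star: the width of the diffraction pattern and the size of a pixel. The role of the first is classical. With $F$ photons of wavelength $\lambda_0$, a circular aperture of diameter $D$ cannot deliver a variance below $s^2/F$, where $s=\lambda_0/(\pi D)$ (Helstrom 1970; Lindegren 1978). This statement does not depend on the aberrations or on the data reduction.

The role of the pixels has mostly been studied one PSF at a time. Winick (1986) and Mendez et al. (2013) analyzed the Cramér–Rao (CR) bound for Gaussian images, and Adorf (1996) examined non-uniform pixel response. A common approximation replaces $s^2$ by $s^2+\Delta^2/12$ (Thompson et al. 2002). Concerning estimators, Lobos et al. (2015) showed that least squares misses the CR bound for bright sources. Espinosa et al. (2018) found that maximum likelihood (ML) follows it closely, including for undersampled Gaussian images.

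Attaining the CR bound of an undersampled image does not, however, give the highest precision that the telescope and detector allow. A narrow spot in the middle of a pixel carries almost no positional information. The observer could defocus, dither, optimize a pupil mask (Shechtman et al. 2014), or replicate the spot to average out discretization errors (Haist et al. 2014). To our knowledge, the limit of all such measures has not been determined.

The closest results concern quantized measurements. For Gaussian noise, Papadopoulos et al. (2001) found that the information loss grows quadratically with the ratio of range to noise under an unknown dither, and linearly under a known one. Kipnis & Duchi (2022) study one-bit estimation for a given log-concave noise law. Chen & Varshney (2010) found the best identical one-bit quantizers, which amounts to the case of two pixels and no background in our Theorem 4. Among general convolution inequalities, that of Stam (1959) detects no loss from pixelation, because a top-hat has infinite Fisher information. The bound of Bobkov et al. (2014, Proposition 4.1) for three densities of bounded variation does not tend to zero when one of them becomes wide.

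### 1.1. Contribution and organization

We optimize the image and the estimator together. The main tool, Theorem 1, bounds the information that survives pixelation by the variation of the pixel response times the *square root* of the information in the optical image. Its constant is optimal at every background level.

This yields a precision limit for all estimators (Theorem 2), which a single exposure can reach (Theorem 3). Theorem 4 gives the much poorer limit for single-peaked images. Theorem 5 gives the optimal error at every flux, background, and sampling, and shows that ML attains it up to an absolute factor.

Section 2 sets out the model, Sect. 3 presents the general inequality, and Sect. 4 applies it to astrometry. Section 5 evaluates the limits and Sect. 6 concludes. The main proofs are in the appendices.

## 2. Preliminaries and background

### 2.1. Observation model

Let $d\in\{1,2\}$. The pixels are centered at $x_i=i\Delta$, $i\in\mathbb Z^d$, and share an integrable response $r:\mathbb R^d\to[0,1]$. We call them *ideal* if $r$ is the indicator of $[-\Delta/2,\Delta/2]^d$. The PSF is a probability density $\phi$ whose shape does not depend on the source position $x$. The counts are independent, with

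$$N_i\sim\mathrm{Poisson}(\lambda_i(x)),\qquad \lambda_i(x)=Fg_i(x)+B,\qquad g_i(x)=p(x_i-x),\qquad p=\phi*r. \tag{1}$$

Everything except $x$ is known, and we put $\beta=B/F$. For $d=1$ and ideal pixels this is the model of Espinosa et al. (2018).

An estimator $\hat x$ may use any finite set of pixels and may be biased. Its error is

$$\sigma^2(\hat x)=\sup_{x\in[0,\Delta]^d}\ \max_{k\le d}\ \mathbb E_x\big(\hat x^{(k)}-x^{(k)}\big)^2 .$$

Lower bounds on $\sigma$ remain valid for any larger field.

### 2.2. The diffraction limit

Write $\partial$ for the derivative in the first coordinate. The information per photon in the unpixelated image is

$$\mathcal J(\phi)=\int\frac{(\partial\phi)^2}{\phi}=4\int\big(\partial\sqrt\phi\big)^2 .$$

Let $\mathcal P_s$ be the class of PSFs with $\sqrt\phi\in H^1(\mathbb R^d)$ and $\mathcal J\le s^{-2}$ in each coordinate.

A pupil function $\mathcal A$ forms the image $\phi=|a|^2$, where $a(y)\propto\int\mathcal A(\xi)e^{2\pi \mathrm i\,\xi\cdot y/\lambda_0}d\xi$. Since $|\partial\sqrt\phi|\le|\partial a|$, Plancherel's identity gives

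$$\mathcal J(\phi)\le(4\pi\xi_{\rm rms}/\lambda_0)^2, \tag{2}$$

where $\xi_{\rm rms}$ is the rms of the first pupil coordinate weighted by $|\mathcal A|^2$. Equality holds when $a$ is real. The right side does not depend on the phase of $\mathcal A$. Thus all images formed by a clear circular aperture, with any aberration or phase mask, lie in $\mathcal P_s$ with $s=\lambda_0/(\pi D)$. By convexity of $\mathcal J$, so do their blurred versions.

### 2.3. The Cramér–Rao bound

The Fisher information on the first coordinate is $F\mathcal I_\beta(x)$. This function and its mean over a pixel are given by

$$\mathcal I_\beta(x)=\sum_i\frac{(\partial g_i(x))^2}{g_i(x)+\beta},\qquad \bar{\mathcal I}_\beta=\frac1{\Delta^d}\int\frac{(\partial p)^2}{p+\beta}, \tag{3}$$

with $0/0=0$. To cover biased estimators we integrate the CR inequality, following the idea of Hodges & Lehmann (1951).

**Proposition 1.** *Consider finitely many independent Poisson counts whose means are absolutely continuous in $x\in[0,\Delta]$, with total Fisher information $I(x)$. Every estimator satisfies*

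$$\sigma\ge\frac{\Delta}{2+\int_0^\Delta\sqrt{I(x)}\,dx}. \tag{4}$$

*Proof.* Clipping $\hat x$ to $[0,\Delta]$ does not increase its error. Its mean $m(x)$ is then absolutely continuous. We have $|m(x)-x|\le\sigma$, and the CR inequality gives $|m'|\le\sigma\sqrt I$ almost everywhere. Hence $\Delta-2\sigma\le m(\Delta)-m(0)\le\sigma\int\sqrt I$. ∎

## 3. Bounding the information that survives pixelation

Let $\|\partial r\|$ be the total variation of the measure $\partial r$. It equals $2\Delta^{d-1}$ for an ideal pixel. Define

$$H_\beta(m)=\int_0^m\ln\frac{1-u+\beta}{u+\beta}\,du,\qquad \kappa(\beta)^2=\int_0^1H_\beta'(m)^2\,dm .$$

Here $H_0$ is the binary entropy. The function $\kappa$ decreases from $\kappa(0)=\pi/\sqrt3$ and behaves as $1/(\sqrt3\,\beta)$ for large $\beta$.

**Theorem 1.** *Let $\phi$ be a density with $\sqrt\phi\in H^1$, and let $r:\mathbb R^d\to[0,1]$ be integrable with $\|\partial r\|<\infty$. For every $\beta\ge0$, the function $p=\phi*r$ satisfies*

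$$\int\frac{(\partial p)^2}{p+\beta}\ \le\ \frac{\kappa(\beta)}2\,\|\partial r\|\,\sqrt{\mathcal J(\phi)}. \tag{5}$$

*The constant is optimal for each $\beta$. For ideal pixels, the ratio of the two sides tends to one as $\Delta/s\to\infty$ if $\phi$ is the density $\Phi'$ determined by*

$$\Phi'=\frac{H_\beta(\Phi)}{s\,\kappa(\beta)},\qquad \Phi(0)=\tfrac12, \tag{6}$$

*or, for $d=2$, the product of two copies of it.*

The proof is in Appendix A.

**Remark 1.** The PSF may have any number of peaks, and the pixel may have any shape or internal structure. If $r$ is confined to the square pixel and is single-peaked along each row, then $\|\partial r\|\le2\Delta^{d-1}$. Such a response obeys the same bound as an ideal pixel.

**Remark 2.** For $\beta=0$, Eq. (5) is homogeneous in $r$. For densities on the line it becomes the sharp convolution inequality

$$\mathcal J(f*g)\le\frac{\pi}{\sqrt{12}}\,\|g'\|\,\mathcal J(f)^{1/2}.$$

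## 4. Application to astrometry

### 4.1. A limit for all images and estimators

Define

$$V_0=\frac{s\Delta}{\min\{2\tanh(\Delta/2s),\ \pi/\sqrt3\}}. \tag{7}$$

For small pixels, $V_0=s^2+\Delta^2/12+O(\Delta^4/s^2)$. For large pixels, $V_0=(\sqrt3/\pi)s\Delta$.

**Theorem 2.** *Divide a total flux $F$ among finitely many exposures, with PSFs in $\mathcal P_s$ and pointing offsets fixed in advance. Suppose that each has a background-to-flux ratio of at least $\beta$. Then every estimator satisfies*

$$\sigma\ge\Big(\sqrt{F/V}+\frac2\Delta\Big)^{-1},\qquad V=\frac{2s\Delta^d}{\kappa(\beta)\|\partial r\|}. \tag{8}$$

*For ideal pixels this is $V=s\Delta/\kappa(\beta)$, and the inequality also holds with $V=V_0$.*

The proof is in Appendix B. For a circular aperture and square pixels, the large-flux form of the bound is

$$\sigma^2\ \ge\ (1-o(1))\,\frac{\sqrt3}{\pi^2}\,\frac{\lambda_0\Delta}{DF}.$$

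**Remark 3.** The offsets must not depend on the data. A closed-loop tracker can hold one star on a pixel edge, and is not subject to Eq. (8).

### 4.2. Achievability in a single exposure

From here on the pixels are ideal. The best error obtainable from one exposure is

$$\mathcal R(F,B)=\inf_{\phi\in\mathcal P_s}\ \inf_{\hat x}\ \sigma^2(\hat x).$$

Given a compactly supported spot $\phi_0$ on the line, define the *vernier comb*

$$\phi(y)=\frac1K\sum_{j=0}^{K-1}\phi_0\Big(y-jM\Delta-\frac{j\Delta}K\Big). \tag{9}$$

The integer $M$ is taken so large that different spots light disjoint sets of pixels over the whole range of positions considered. Then $\mathcal J(\phi)=\mathcal J(\phi_0)$, while the spots sit at $K$ equally spaced pixel phases.

**Theorem 3.** *For $d=1,2$ and all $s,\Delta>0$,*

$$V_0\le\liminf_{F\to\infty}F\mathcal R(F,0)\le\limsup_{F\to\infty}F\mathcal R(F,0)\le\eta(\Delta/s)\,V_0,$$

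*where $\eta(t)<1.06$ for every $t$, and $\eta(t)\to1$ both as $t\to0$ and as $t\to\infty$.*

The proof, in Appendix C, applies ML to a vernier comb. The next result shows that the averaging over pixel phase can be done optically, for any pupil and without loss of light. Let $\mathbf I(x)$ be the Fisher matrix per photon at zero background, and $\bar{\mathbf I}$ its mean over a pixel.

**Proposition 2.** *Consider a monochromatic amplitude $a\in H^1(\mathbb R^d)$ whose image has mean information $\bar{\mathbf I}$. For each $\varepsilon>0$ there is a sinusoidal phase grating in the pupil for which the new image satisfies $\mathbf I(x)\succeq\bar{\mathbf I}-\varepsilon\,\mathrm{Id}$ at every $x$.*

**Remark 4.** For a fixed pupil, $\Delta\bar{\mathcal I}_0$ stays bounded away from zero as $\Delta\to\infty$. This follows by merging the pixels of each column and applying Eq. (A.4) to the marginal of $\phi$. With a suitable grating, every pupil therefore has information of order $1/\Delta$ at all pixel phases. The optimal constant is obtained with the apodized pupil whose amplitude is the square root of the profile (6), for which Eq. (2) is an equality.

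### 4.3. Sub-optimality of single-peaked images

**Theorem 4.** *Let $d=1$, and let $\phi$ be any unimodal density, with no restriction on its width or smoothness. Then*

$$\int_0^\Delta\sqrt{\mathcal I_\beta(x)}\,dx\le\ell(\beta):=2\sqrt{1+2\beta}\,\arcsin\frac1{1+2\beta}. \tag{10}$$

*Consequently, every estimator based on one exposure has*

$$\sigma\ge\frac{\Delta}{2+\ell(\beta)\sqrt F}.$$

*Equality holds in Eq. (10), with $\mathcal I_\beta$ constant almost everywhere, for $\phi(y)\propto\cos(2\omega y/\Delta)$ on $|y|\le\Delta/2$, where $\omega=\arcsin(1/(1+2\beta))$.*

The proof is in Appendix D. In the CR sense, the best single spot is a cosine arch exactly one pixel wide, which flattens into a top-hat as the background grows. Since $\ell(0)=\pi$, a strongly undersampled single spot needs at least about $\Delta/(\sqrt3\pi s)$ times as many photons as the comb.

### 4.4. The optimal error in every regime

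**Theorem 5.** *Let $d=1$ and $w=s+\Delta$, and put*

$$\mathcal E=\frac{sw}F+\frac{w^2}{F^2}+\frac{Bw^3}{\Delta F^2}.$$

*There are absolute constants $c,C>0$ such that, for all $F,s,\Delta>0$ and $B\ge0$,*

$$c\min\{\Delta^2,\mathcal E\}\le\mathcal R(F,B)\le C\min\{\Delta^2,\mathcal E\}. \tag{11}$$

*The upper bound is achieved by the ML estimator on $[0,\Delta]$, with an explicit PSF made of raised-cosine spots.*

The proof is in Appendix E.

**Remark 5.** For $s\le\Delta$, the quantity $\mathcal E$ has order $s\Delta/F+(1+B)\Delta^2/F^2$. The geometric-mean law therefore applies once $F\gtrsim(1+B)\Delta/s$. If $B\le1$ and $1\le F\le\Delta/s$, the optimal rms error has order $\Delta/F$, and so falls faster than the usual $F^{-1/2}$.

## 5. Numerical illustration

The table evaluates the closed-form variances per photon at zero background, in units of $s^2$.

| $\Delta/s$ | Limit $V_0$ | Approximation $s^2+\Delta^2/12$ | Single-peak bound $\Delta^2/\pi^2$ |
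|---|---|---|---|
| 1 | 1.082 | 1.083 | 0.10 |
| 3 | 1.657 | 1.750 | 0.91 |
| 10 | 5.51 | 9.33 | 10.1 |
| 40 | 22.1 | 134 | 162 |

The usual approximation is close to the universal limit up to $\Delta\approx3s$, and departs from it thereafter. The most undersampled case of Espinosa et al. (2018) has $\Delta/s\approx2.35$. There, by Eq. (C.2), no PSF in $\mathcal P_s$ improves on the background-free mean information of their Gaussian by more than 3%.

A 10 cm aperture at 800 nm with 21″ pixels has $\Delta/s\approx40$. The lower limits on $\sigma\sqrt F$ are then 0.53″ from diffraction alone, 2.5″ from Theorem 2, and 6.7″ for a single-peaked line profile.

## 6. Summary, conclusions, and outlook

We have determined how diffraction and pixel size combine to limit astrometry. The optimal variance per photon passes from $s^2+\Delta^2/12$ to $(\sqrt3/\pi)s\Delta$ as the pixels grow. In one exposure on a linear array, the second regime can be reached only by images with several peaks. With such images, ML is optimal up to an absolute factor at every flux and background.

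The constant is sharp for a given rms pupil size. We have not determined the best constant for a prescribed pupil such as the clear disk. Theorems 4 and 5 are proved for linear arrays. All results concern an isolated source and a calibrated instrument, and the cost of a comb in crowded fields remains to be studied.

## Appendix A: Proof of Theorem 1

For the inequality we assume $\beta>0$, as the case $\beta=0$ follows by monotone convergence. Write $H=H_\beta$ and $G(t)=\ln(t+\beta)$.

### A.1. A weighted isoperimetric inequality

**Lemma 1.** *For $0<m<1$ there are $c_1,c_2\ge0$ with $c_1m+c_2(1-m)=H(m)$ such that every closed rectifiable curve $(u,v)$ in $[0,m]\times[0,1-m]$ satisfies*

$$\oint u\,dG(u+v)\le\frac{c_1}2\oint|du|+\frac{c_2}2\oint|dv|. \tag{A.1}$$

*Proof.* Let

$$A(a,b)=\int_0^a\!\!\int_0^b\frac{dv\,du}{u+v+\beta}.$$

Then $A(m,1-m)=H(m)$, and $A$ is concave in each variable. The quotient $A(ta,tb)/t$ is the same integral with $\beta/t$ in place of $\beta$, so it increases with $t$. Hence the partial derivatives $A_1,A_2$ at $(m,1-m)$ satisfy $mA_1+(1-m)A_2\ge H(m)$.

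Choose $0\le c_k\le A_k$ with $c_1m+c_2(1-m)=H(m)$. Concavity gives

$$A(a,b)\le c_1a+c_2b \tag{A.2}$$

on the sides $a=m$ and $b=1-m$ of the rectangle. Monotonicity along rays extends Eq. (A.2) to the whole rectangle.

By inscribing polygons, it suffices to treat a closed polygon. Let $n(u,v)$ be its winding number, and let $P_j,Q_j$ be the projections of $\{n\ge j\}$ on the two axes. Green's formula and the fact that $G'$ is positive and decreasing give

$$\oint u\,dG(u+v)=\iint n\,G'(u+v)\le\sum_{j\ge1}\iint_{P_j\times Q_j}G'(u+v)\le\sum_{j\ge1}A(|P_j|,|Q_j|).$$

Along almost every vertical line, $n$ starts and ends at zero and changes by one at each crossing of the polygon, counted with multiplicity. The line at abscissa $u$ therefore has at least $2\sum_j\mathbf 1_{P_j}(u)$ crossings. Integrating over $u$ gives $\oint|du|\ge2\sum_j|P_j|$. Likewise $\oint|dv|\ge2\sum_j|Q_j|$. Now apply Eq. (A.2). ∎

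### A.2. Proof of Eq. (5)

Cutting off and mollifying $r$ gives functions $r_n\in C_c^\infty$ with $0\le r_n\le1$, $r_n\to r$ almost everywhere, and $\limsup\|\partial r_n\|\le\|\partial r\|$. Both $\phi*r_n$ and $\partial\phi*r_n$ converge pointwise. By Fatou's lemma we may thus assume $r\in C_c^\infty$.

Let $\mathbb E$ and $\mathbb P$ refer to the density $\phi$. Put $\rho=\partial\phi/\phi$ and

$$W(y)=\int r(z-y)\,\frac{\partial p(z)}{p(z)+\beta}\,dz .$$

The function $W$ is bounded, and Fubini's theorem gives

$$\int\frac{(\partial p)^2}{p+\beta}=\mathbb E[\rho W],\qquad \mathbb E[W]=\int\frac{p\,\partial p}{p+\beta}=0.$$

Take a Borel set $S$ of probability $m\in(0,1)$, and split $p=u+v$ with $u=(\phi\mathbf 1_S)*r$. Then $0\le u\le m$ and $0\le v\le1-m$. Moreover,

$$\int|\partial u|\le m\|\partial r\|,\qquad\int|\partial v|\le(1-m)\|\partial r\|.$$

Along almost every line parallel to the first axis, $(u,v)$ traces a rectifiable curve that starts and ends at the origin. Apply Lemma 1 and, if $d=2$, integrate over the lines. This gives

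$$\mathbb E[W\mathbf 1_S]=\int u\,\partial\big[G(u+v)\big]\le\tfrac12\|\partial r\|\,H(m). \tag{A.3}$$

For $m\in\{0,1\}$ both sides vanish.

Let $\rho^*$ be the decreasing rearrangement of $\rho$ on $(0,1)$. Because $\mathbb E W=0$ and $\int_0^1H'=0$, the layer-cake formula yields

$$\mathbb E[\rho W]=\int_{\mathbb R}\mathbb E[W\mathbf 1_{\rho>t}]\,dt\le\frac{\|\partial r\|}2\int_{\mathbb R}H(\mathbb P\{\rho>t\})\,dt=\frac{\|\partial r\|}2\int_0^1\rho^*H' .$$

By Cauchy–Schwarz, the last integral is at most $\kappa(\beta)\sqrt{\mathcal J(\phi)}$. This proves Eq. (5). For $\beta=0$, this last step is the known bound on cumulative paired entropy in terms of variance (see Klein et al. 2016).

### A.3. Optimality of the constant

Let $\beta\ge0$. Fix a density $\phi=\Phi'$ on the line with finite Fisher information, and let $\Delta\to\infty$. Then $p(y-\Delta/2)\to\Phi(y)$ and $p(y+\Delta/2)\to1-\Phi(y)$, together with their derivatives. Fatou's lemma on each half-line gives

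$$\liminf_{\Delta\to\infty}\int\frac{p'^2}{p+\beta}\ge\int\phi^2\Big(\frac1{\Phi+\beta}+\frac1{1-\Phi+\beta}\Big)=-\int\phi^2H''(\Phi). \tag{A.4}$$

The solution of Eq. (6) is a distribution function, since $H$ is positive on $(0,1)$ and vanishes at both ends. It has $\phi'/\phi=H'(\Phi)/(s\kappa)$, so $\mathcal J(\phi)=s^{-2}$. The right side of Eq. (A.4) equals

$$-\frac1{s\kappa}\int_0^1HH''=\frac1{s\kappa}\int_0^1H'^2=\frac\kappa s,$$

which is the right side of Eq. (5).

For the product PSF in $d=2$, the integrand is at least $p(y_2)^2p'(y_1)^2/(p(y_1)+\beta)$, with $p$ the one-dimensional profile. Since $\Delta^{-1}\int p^2\to1$, the same conclusion follows. ∎

## Appendix B: Proof of Theorem 2

By Eqs. (3) and (5), each exposure has mean information at most $1/V$ per photon, whatever its offset. The total information thus has mean at most $F/V$ over $[0,\Delta]^d$. If $d=2$, fix a value of the second coordinate at which the mean over the first is at most $F/V$. Cauchy–Schwarz and Proposition 1 give Eq. (8).

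To allow $V=V_0$ for ideal pixels, it remains to show that

$$\bar{\mathcal I}_0\le\frac2{s\Delta}\tanh\frac\Delta{2s}. \tag{B.1}$$

The argument is an instance of the variational method of Artstein et al. (2004). Put $\zeta(t)=\cosh(t/s)/\cosh(\Delta/2s)$ and $Q=[-\Delta/2,\Delta/2]^d$. Since $\zeta(\pm\Delta/2)=1$,

$$\partial p(z)=\int_Q\big[\zeta(t_1)\rho(z+t)+\zeta'(t_1)\big]\phi(z+t)\,dt .$$

Apply Cauchy–Schwarz, divide by $p(z)$, and integrate over $z$. The cross term vanishes because $\mathbb E\rho=0$. We obtain

$$\bar{\mathcal I}_0\le\frac1\Delta\int_{-\Delta/2}^{\Delta/2}\big(s^{-2}\zeta^2+\zeta'^2\big)\,dt,$$

which is Eq. (B.1). ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

### C.1. A comb attains the mean information

The lower bound in Theorem 3 follows from Theorem 2. For the upper bound it suffices to treat $d=1$. In $d=2$ we use a product PSF and estimate the two coordinates from the column and row sums.

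Let $\phi_*$ be either the Gaussian of standard deviation $s$ or the profile (6) with $\beta=0$. We claim that

$$\limsup_{F\to\infty}F\mathcal R(F,0)\le1/\bar{\mathcal I}_0(\phi_*). \tag{C.1}$$

Fix a small $\varepsilon>0$. Cut off $\sqrt{\phi_*}$ smoothly, normalize, and dilate slightly to stay in $\mathcal P_s$. By Fatou's lemma, this gives a smooth compactly supported $\phi_0\in\mathcal P_s$ and a number $b>0$ with $\bar{\mathcal I}_b(\phi_0)>\bar{\mathcal I}_0(\phi_*)-\varepsilon$.

Form the comb (9) for positions in $[-\Delta,2\Delta]$, and take $\beta=b/K$. Then

$$\mathcal I_\beta(x;\phi)=\frac1K\sum_{j=0}^{K-1}\mathcal I_b(x+j\Delta/K;\phi_0).$$

These are Riemann sums of a continuous periodic function. For large $K$ they exceed $\bar{\mathcal I}_0(\phi_*)-2\varepsilon$ at every $x$. Fix such a $K$, and keep the finitely many pixels that the source can light.

The map $x\mapsto g(x)$ is injective. Indeed, the partial sums $\sum_{i\le k}g_i(x)$ are monotone in $x$. Equal values of $g$ at two positions would make $g$ constant between them, contradicting $\mathcal I_\beta>0$.

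For $B=\beta F$, the ML estimator on $[-\Delta,2\Delta]$ is a function $\tau(N/F)$, where $\tau$ does not depend on $F$. At the data $g(x)+\beta$, the normalized log-likelihood has its unique maximum at $x$, with second derivative $-\mathcal I_\beta(x)$. By compactness and the implicit function theorem, $\tau$ is smooth in a fixed neighborhood of $\{g(x)+\beta:0\le x\le\Delta\}$. Its gradient on this curve has components $g_i'/((g_i+\beta)\mathcal I_\beta)$, as in Fessler (1996) and Espinosa et al. (2018).

The vector $N/F$ leaves this neighborhood with exponentially small probability, and its fourth central moments are $O(F^{-2})$. Taylor's formula gives, uniformly in $x\in[0,\Delta]$,

$$\mathbb E_x(\tau-x)^2=\frac1{F\mathcal I_\beta(x)}+O(F^{-3/2}).$$

If $B=0$, we add simulated background counts and average the estimate over them. The averaging does not increase the mean square error. Letting $\varepsilon\to0$ proves Eq. (C.1).

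### C.2. The factor $\eta$

Define $\eta V_0$ as the smaller of the two bounds (C.1), and put $t=\Delta/s$. Section A.3 gives $\eta(t)\to1$ as $t\to\infty$.

For the Gaussian, $\bar{\mathcal I}_0$ is the Fisher information of the density $p/\Delta$. It is therefore at least the reciprocal of the variance $s^2+\Delta^2/12$. Lambert's continued fraction gives $(\tanh y)/y\le(15+y^2)/(15+6y^2)$. With $y=t/2$ we get

$$\eta(t)\le\Big(1+\frac{y^2}3\Big)\frac{\tanh y}y\le1+\frac{y^4}{45+18y^2}. \tag{C.2}$$

This tends to one as $t\to0$, and is below $1.06$ for $t\le3$.

For $t\ge3$ we use the fact that $\Delta\bar{\mathcal I}_0$ increases with $\Delta$ for the Gaussian. To see this, note that $-s^2p'(z)/p(z)$ is the mean of the Gaussian restricted to the window $[z-\Delta/2,z+\Delta/2]$. Hence

$$\Delta\bar{\mathcal I}_0=\frac2{s^2}\int_0^{p(0)}e_\Delta(v)\,dv,$$

where $e_\Delta(v)\ge0$ is that mean for the window of length $\Delta$, mass $v$, and center $z\ge0$. Windows of mass $v$ with $z\ge0$ are the quantile intervals $[u,u+v]$ with $u\ge(1-v)/2$. Both their length and their mean increase with $u$. So $e_\Delta(v)$ increases with $\Delta$, as does $p(0)$.

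It follows that $s\Delta\bar{\mathcal I}_0\ge3/(1+9/12)=12/7$ for $t\ge3$. Thus $\eta(t)\le7\pi/(12\sqrt3)<1.06$. ∎

### C.3. Proof of Proposition 2

Multiply the pupil by $\exp[\mathrm i\,m\sin(2\pi\xi\cdot v/\lambda_0)]$. The amplitude becomes $a_v=\sum_jc_j\,a(\cdot+jv)$, where the Bessel coefficients $c_j=J_j(m)$ are absolutely summable. Take $v=M\Delta e_1+\delta$, where $M$ is an integer and the coordinates of $\delta/\Delta$, together with $1$, are rationally independent.

Let $p$ belong to the original image. Choose a continuous $\theta$ with values in $[0,1]$ and compact support in $\{p>0\}$, such that $f=\theta\,\nabla p\nabla p^{T}/p$ satisfies

$$\Delta^{-d}\int f\succeq\bar{\mathbf I}-\tfrac\varepsilon2\,\mathrm{Id}.$$

Put $f^\circ(x)=\sum_if(x_i-x)$. This is a continuous periodic function with mean $\Delta^{-d}\int f$.

Fix $m$ and let $M\to\infty$. For each $j$, $a_v(\cdot-jv)\to c_ja$ in $H^1_{\rm loc}$. Hence the corresponding translate of $|a_v|^2*r$ tends to $c_j^2p$ in $C^1_{\rm loc}$. For fixed $n$, the sets $\operatorname{supp}\theta-jv$ with $|j|\le n$ are eventually disjoint. Keeping only their contributions gives, uniformly in $x$,

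$$\mathbf I(x)\succeq\sum_{|j|\le n}c_j^2f^\circ(x-j\delta)-o(1)\,\mathrm{Id}.$$

Neumann's addition formula states that $\sum_jc_j^2e^{\mathrm ij\alpha}=J_0(2m\sin(\alpha/2))$. This equals one for $\alpha\in2\pi\mathbb Z$, and otherwise tends to zero as $m\to\infty$. Approximating $f^\circ$ by trigonometric polynomials shows that $\sum_jc_j^2f^\circ(x-j\delta)$ tends uniformly to the mean of $f^\circ$. Choose first $m$, then $n$, then $M$ sufficiently large. ∎

## Appendix D: Proof of Theorem 4

Set $\Delta=1$ and $Z=1+2\beta$. By monotone convergence we may assume $\beta>0$. Convolution with a narrow uniform density preserves unimodality, so by Fatou's lemma we may also assume that $\phi$ is continuous.

Let $P(y)=\int_y^{y+1}\phi$, and let $y_*$ be a mode of $\phi$. The derivative $P'(y)=\phi(y+1)-\phi(y)$ is nonnegative for $y\le y_*-1$, nonincreasing on $[y_*-1,y_*]$, and nonpositive afterwards. So $P$ is unimodal, and we translate its maximum to $0$.

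Parametrize the pixel phase by $y\in[0,1]$, and put

$$q_i=P(y+i)+\beta,\qquad u=q_{-1},\qquad v=q_0 .$$

For $i\le-1$ we have $q_i'\ge0$ and $q_i\le u$. For $j\ge0$ we have $q_j'\le0$ and $q_j\le v$. Also $u+v\le Z$. Define the weights

$$\alpha_{-1}=\frac{\sqrt{Zv/u}}{u+v},\qquad\alpha_0=\frac{\sqrt{Zu/v}}{u+v},\qquad\alpha_i=q_i^{-1/2}\quad(i\ne-1,0).$$

We claim that

$$(1/q_i+1/q_j)^{1/2}\le\alpha_i+\alpha_j\qquad(i\le-1,\ j\ge0). \tag{D.1}$$

This is immediate if $i\le-2$ and $j\ge1$. For $(i,j)=(-1,0)$, it follows from $\alpha_{-1}+\alpha_0=\sqrt{Z/(uv)}$. For $i\le-2$ and $j=0$, we use $q_i\le u$ to get

$$(\alpha_i+\alpha_0)^2-\frac1{q_i}\ge\frac1v\left[\frac{Zu}{(u+v)^2}+\frac{2\sqrt{Zv}}{u+v}\right]\ge\frac1v\cdot\frac{u+2v}{u+v}\ge\frac1v .$$

The remaining case is symmetric.

The entries of $q'$ are absolutely summable and add up to zero. By their signs, $q'$ is a nonnegative combination of the vectors $e_i-e_j$ with $i\le-1$ and $j\ge0$. The triangle inequality for the norm $(\sum\xi_i^2/q_i)^{1/2}$ and Eq. (D.1) give

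$$\sqrt{\mathcal I_\beta}\le\sum_i\alpha_i|q_i'|.$$

The two central terms add up to the derivative of $2\sqrt Z\arctan\sqrt{u/v}$, and the integrals of the others telescope. With $q_\pm=P(\pm1)+\beta$ and $Q=P(0)+\beta$, we obtain

$$\int_0^1\sqrt{\mathcal I_\beta}\le\pi\sqrt Z+2\sum_\pm\Big(\sqrt{q_\pm}-\sqrt\beta-\sqrt Z\arctan\sqrt{q_\pm/Q}\Big).$$

Since $q_\pm+Q\le Z$ and $\arcsin'\ge1$,

$$\arctan\sqrt{q_\pm/Q}\ge\arcsin\sqrt{q_\pm/Z}\ge\arcsin\sqrt{\beta/Z}+\frac{\sqrt{q_\pm}-\sqrt\beta}{\sqrt Z}.$$

The integral is therefore at most $\sqrt Z\,(\pi-4\arcsin\sqrt{\beta/Z})=\ell(\beta)$. Proposition 1 gives the bound on $\sigma$.

The cosine arch lights two pixels. When their common edge is at $y$, their values of $g_i+\beta$ are $\frac Z2(1\pm\sin2\omega y)$. Hence $\mathcal I_\beta=4Z\omega^2=\ell(\beta)^2$. ∎

## Appendix E: Proof of Theorem 5

Set $\Delta=1$. All constants below are absolute. We use repeatedly that $\sum_ig_i'^2/g_i\le\mathcal J(\phi)$, which follows from Cauchy–Schwarz in each pixel.

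### E.1. Lower bound

It suffices to prove $\mathcal R\ge c\min\{1,T\}$ for each of the three terms $T$ of $\mathcal E$.

For the first term, use Theorem 2 and $V_0\ge\max\{s^2,s/2\}\ge sw/3$.

For the third term, note that

$$\int_0^1\sum_i|g_i'|=\int|p'|\le2,\qquad\sum_ig_i'^2\le\|\phi\|_\infty\,\mathcal J(\phi)\le s^{-3}, \tag{E.1}$$

where we used $\|\phi\|_\infty\le\int|\phi'|\le1/s$. Since $F\mathcal I_\beta\le(F^2/B)\sum_ig_i'^2$, we get

$$\int_0^1\sqrt{F\mathcal I_\beta}\le\frac F{\sqrt B}\min\{2,s^{-3/2}\}\le\frac{CF}{\sqrt{Bw^3}}.$$

Proposition 1 then applies.

For the second term, divide $[0,1]$ into $n=\lceil4F\rceil$ equal intervals. By Eq. (E.1), the endpoints $x,x'$ of one of them satisfy $\sum_i|\lambda_i(x)-\lambda_i(x')|\le1/2$. The two laws of the counts then have total variation distance at most $1/2$, which forces $\sigma^2\ge1/(8n^2)$. This settles the case $s\le1$. For $s>1$ the first term suffices, since $\min\{1,w^2/F^2\}\le2sw/F$.

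### E.2. A finite-flux bound for ML

Write $h^2(x,t)=\sum_i\big(\sqrt{\lambda_i(x)}-\sqrt{\lambda_i(t)}\big)^2$. The next lemma follows the method of Ibragimov & Has'minskii (1981).

**Lemma 2.** *Suppose that finitely many Poisson means are $C^1$ on $[0,1]$, with total Fisher information at most $C_0/\delta^2$. Suppose that $h^2(x,t)\ge c_0|x-t|/\delta$ whenever $|x-t|\ge\delta$. Then the ML estimator has $\sigma^2\le C\delta^2$, where $C$ depends only on $c_0$ and $C_0$.*

*Proof.* Let $L(t)$ be the likelihood ratio of $t$ to the true position $x$. Then

$$\mathbb E_xL\le1,\qquad\mathbb E_xL^{1/2}=e^{-h^2/2},\qquad\mathbb E_x[L'^2/L]\le C_0/\delta^2 .$$

Each $\sqrt{\lambda_i}$ is Lipschitz, so $L^{3/4}$ is absolutely continuous, even if $B=0$. Cauchy–Schwarz gives

$$\mathbb E_xL^{3/4}\le e^{-h^2/4},\qquad\mathbb E_x|(L^{3/4})'|\le\sqrt{C_0}\,\delta^{-1}e^{-h^2/4}.$$

If $\hat x\ge x+k\delta$, then $L\ge1$ somewhere in $[x+k\delta,1]$. For $k\ge1$, this has probability at most

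$$\mathbb E_xL^{3/4}(x+k\delta)+\int_{x+k\delta}^1\mathbb E_x|(L^{3/4})'|\,dt\le Ce^{-c_0k/4}.$$

The left tail is bounded in the same way. Integrating the tails proves the lemma. ∎

Let $\chi(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and zero elsewhere. This density has $\mathcal J(\chi)=\pi^2$, and its integer translates add up to one. The ML error never exceeds one. It therefore suffices to find a PSF and a scale $\delta$ with $\delta^2\le C\mathcal E$, and to verify the hypotheses of Lemma 2 when $\delta<1$.

### E.3. Upper bound for $s\le1/(2\pi)$

Use the comb (9) with $\phi_0(y)=K\chi(Ky)$ and

$$K=\max\Big\{2,\ \Big\lfloor\min\Big(\frac1{\pi s},\frac F{1+B}\Big)\Big\rfloor\Big\}.$$

It lies in $\mathcal P_s$. Put $f=F/K$, $\nu=f^2/(f+B)$, and

$$\delta^2=\frac1{K^2\nu}=\frac1{KF}+\frac B{F^2}\le C\mathcal E .$$

We have $\nu\ge1/4$. For $K=2$ this follows from $\delta<1$, and for $K>2$ from $f\ge1+B$.

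A spot with pixel fractions $\gamma_i\le1$ contributes information

$$\sum_i\frac{f^2\gamma_i'^2}{f\gamma_i+B}\le\nu\sum_i\frac{\gamma_i'^2}{\gamma_i}\le\nu\pi^2K^2 .$$

At most two spots straddle a pixel edge at any position. The total information is thus at most $2\pi^2/\delta^2$.

Now move the source from $x$ to $t>x$, and put $z=K(t-x)$. For each spot and each pixel edge, consider the fraction of that spot carried across that edge. By the vernier spacing, these fractions are the numbers

$$D_n=\int_{\theta+n-z}^{\theta+n}\chi,\qquad n\in\mathbb Z,$$

for some real $\theta$. They add up to $z$, and at most $z+3$ of them are nonzero. Hence $\sum D_n^2\ge z^2/(z+3)$.

Each spot sweeps an interval of length at most two, so it crosses at most two edges. Its pixel fractions change by $(-D,\,D-D',\,D')$, and the squares of these changes add up to at least $D^2+D'^2$. All pixel means are at most $f+B$, so

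$$h^2(x,t)\ge\frac\nu4\,\frac{z^2}{z+3}.$$

Put $k=(t-x)/\delta=z\sqrt\nu$. Then $z\le2k$, and so $h^2\ge k^2/(8k+12)\ge k/20$ for $k\ge1$. Lemma 2 applies.

### E.4. Upper bound for $s>1/(2\pi)$

Use the single spot $\phi(y)=\chi(y/m)/m$ with $m=\lceil\pi s\rceil$. It lies in $\mathcal P_s$, and $m$, $s$, and $w$ agree up to absolute factors. Put

$$\delta^2=\frac{m^3(F/m+B)}{F^2}\le C\mathcal E .$$

Since $g_i\le1/m$, the total information is at most $\pi^2/\delta^2$.

The integer translates of $\phi$ add up to one, so $\sum_ii\,g_i'(x)=1$. Only pixels with $|i|\le m+1$ are lit. Cauchy–Schwarz gives

$$(t-x)^2=\Big(\sum_ii\,[g_i(t)-g_i(x)]\Big)^2\le Cm^3\sum_i[g_i(t)-g_i(x)]^2 .$$

All pixel means are at most $F/m+B$, so $h^2(x,t)\ge c(t-x)^2/\delta^2$. Lemma 2 completes the proof. ∎
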